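# Finding Missing Hamiltonian Terms and Generating Pseudo-Choi States without Time Reversal or Short Time Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Castaneda and Wiebe learn a Hamiltonian from pseudo-Choi states, which they generate with controlled queries to $U=e^{-iHt}$ and $U^\dagger$, and they ask whether $U$ alone is enough. We determine the cost of giving up $U^\dagger$, up to logarithmic factors, for every fixed step $0<t<\pi$ and in the worst case over $\|H\|\le1$. Generating $N$ pseudo-Choi states with total infidelity $\delta\le 1/2$ takes $\widetilde\Theta\big(N(N/\delta)^{t/(\pi-t)}\big)$ controlled queries to $U$. We further exhibit a learning task for which no strategy avoids this overhead. If the Pauli coefficients of $H$ outside a given model have 2-norm at least $\chi$, then one missing term can be found with $\mathcal O(\chi^{-2})$ pseudo-Choi states, or with $\widetilde{\mathcal O}(\chi^{-1})$ queries to $U$ and $U^\dagger$. With $U$ alone it takes $\widetilde\Theta\big(\chi^{-2\pi/(\pi-t)}\big)$ queries, which is polynomially worse than the standard quantum limit. Finally, if every forward duration of at least $t$ is available, the optimal evolution time is $\widetilde\Theta\big(\chi^{-2}\exp\sqrt{(32t/\pi)\ln(1/\chi)}\big)$. The lower bounds allow arbitrary ancillas and control, and use commuting, non-local Hamiltonians on logarithmically many qubits.

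## 1 Introduction

Characterizing a quantum device usually starts from a model, meaning a list of the interactions expected in its Hamiltonian. When the model is wrong, we would like the experiment to name an interaction that was left out. The cost of doing so depends on our control over the dynamics. A physical system can rarely be run backwards, and often cannot be run for arbitrarily short times.

The pseudo-Choi state of Castaneda and Wiebe [1] is well suited to this task, because its amplitudes in the Bell basis are the Pauli coefficients of $H$. They showed that copies of the state reveal both the coefficients in a model and the presence of terms outside it. Zhao [2] later used Bell measurements on it to identify unknown terms. The preparation in [1] uses one fixed time step, but it needs the inverse evolution, and its authors left open whether the inverse can be removed efficiently.

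Two forward-only preparations have since been found. Zhao's [2] has a polynomial overhead in the precision. That of Kale and Kallaugher [3] has a polylogarithmic overhead, but its time steps shrink as the precision grows. The known lower bounds for related tasks show that forward evolution cannot beat the quadratic scaling called the standard quantum limit [4, 5, 6]. They do not say whether that limit can be reached when the step is held fixed.

We show that it cannot, and we find the optimal overhead up to logarithmic factors. At the step $t=1/2$ used in [1] for $\|H\|\le1$, generating $N$ pseudo-Choi states with constant total infidelity takes about $N^{1.19}$ forward queries in the worst case. Finding a missing term takes about $\chi^{-2.38}$ queries, where $\chi$ is the total strength of the missing terms. Both exponents diverge as $t\to\pi$. The second task has a classical output, so its lower bound covers algorithms that never prepare a pseudo-Choi state or a block-encoding.

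The remaining sections are arranged as follows. Section 2 defines the problems and states the results. Section 3 gives the algorithm, and Section 4 proves the matching lower bound. Section 5 applies these bounds to state generation and to $k$-local models, and compares them with prior work. Section 6 treats robustness, and Section 7 lists open questions.

## 2 Problem Statements and Summary of Results

We write an $n$-qubit Hamiltonian as $H=\sum_P c_PP$, where $P$ runs over Pauli strings, and we assume $\|H\|\le1$. Its pseudo-Choi state [1] is

$$|\psi_H\rangle=\frac{(H\otimes I)|\Phi\rangle|0\rangle_C+|\Phi\rangle|1\rangle_C}{\alpha},\qquad \alpha^2=1+\sum_Pc_P^2\le2,$$

where $|\Phi\rangle$ is maximally entangled on $2n$ qubits. The vectors $(P\otimes I)|\Phi\rangle$ form the Bell basis.

Our learning task is a search version of the under specified learning problem of [1].

**Definition 1 (Missing Term Problem).** We are given a set $\mathcal S$ of Pauli strings and a number $\chi\in(0,1]$, with the promise that $\sum_{P\notin\mathcal S}c_P^2\ge\chi^2$. All coefficients are unknown. The task is to output some $P\notin\mathcal S$ with $c_P\ne0$.

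This problem is easy given pseudo-Choi states. Measuring the qubit $C$ and the Bell basis returns $(0,P)$ with probability $c_P^2/\alpha^2$. Hence

$$\Pr[\text{no missing term is found from }N\text{ copies}]\le e^{-N\chi^2/2}.\tag{1}$$

We compare this resource with two kinds of access to the dynamics.

**Definition 2 (Forward Access).** Fix $t\in(0,\pi)$. An algorithm may apply controlled-$e^{-iHt\tau}$ for $\tau\in\mathcal T$, interleaved with arbitrary operations on the system and a finite-dimensional workspace.

1. In the *fixed-step model*, $\mathcal T=\{1,2,3,\dots\}$.
2. In the *minimum-step model*, $\mathcal T=[1,\infty)$.

The *cost* is the largest value of $\sum\tau$ over all runs. In the fixed-step model this is the number of controlled queries to $U=e^{-iHt}$.

Throughout, constants may depend on $t$ and on the required success probability. Tildes hide factors polylogarithmic in the relevant precision parameter, which is $1/\chi$, $1/\epsilon$ or $N/\delta$.

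### 2.1 Main Results

Both results are governed by the overhead function

$$\Lambda(\epsilon)=\begin{cases}\epsilon^{-t/(\pi-t)}&\text{in the fixed-step model},\\[2pt] \exp\sqrt{(8t/\pi)\ln(1/\epsilon)}&\text{in the minimum-step model}.\end{cases}$$

**Theorem 3 (Solving the Missing Term Problem via Forward Evolution).** In either model, the Missing Term Problem can be solved with probability $2/3$ at cost $\widetilde{\mathcal O}(\Lambda(\chi)^2/\chi^2)$, for every $n$ and $\mathcal S$. Conversely, there is a constant $C$ such that, for all sufficiently small $\chi$ and all $n\ge C\log(1/\chi)$, some $\mathcal S$ requires cost $\widetilde\Omega(\Lambda(\chi)^2/\chi^2)$.

The two halves are proven as Theorems 6 and 13. From them we obtain the cost of the resource states themselves in Section 5.1.

**Theorem 4 (Generating Pseudo-Choi States via Forward Evolution).** Let $0<\delta\le1/2$. Consider the task of producing, for every $\|H\|\le1$, a state $\rho$ with $\langle\psi_H|^{\otimes N}\rho\,|\psi_H\rangle^{\otimes N}\ge1-\delta$. In either model, the optimal cost is

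$$\widetilde\Theta\Big(N\,\Lambda\big(\sqrt{\delta/N}\big)^2\Big).$$

The upper bound holds for every $n$. The lower bound holds for sufficiently large $N/\delta$ and $n\ge C\log(N/\delta)$.

The table places these results beside the costs under stronger access. Every row assumes controlled evolution.

| Access | One missing term | $N$ pseudo-Choi states |
|---|---|---|
| $U$ and $U^\dagger$ ([1], Proposition 7) | $\widetilde{\mathcal O}(\chi^{-1})$ | $\widetilde{\mathcal O}(N)$ |
| Forward, arbitrarily short steps (from [3]) | $\widetilde{\mathcal O}(\chi^{-2})$ | $\widetilde{\mathcal O}(N)$ |
| Forward, minimum step $t$ | $\widetilde\Theta\big(\chi^{-2}e^{\sqrt{(32t/\pi)\ln(1/\chi)}}\big)$ | $\widetilde\Theta\big(Ne^{4\sqrt{(t/\pi)\ln(N/\delta)}}\big)$ |
| Forward, fixed step $t$ | $\widetilde\Theta\big(\chi^{-2\pi/(\pi-t)}\big)$ | $\widetilde\Theta\big(N(N/\delta)^{t/(\pi-t)}\big)$ |

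The lower bounds are asymptotic, and our constant $C$ is large. Logarithmic growth of $n$ is necessary for Theorem 3, since $\mathcal O(4^n)$ forward queries can simulate an inverse query [14]. We prove no lower bound for Hamiltonians of constant locality.

The proofs use a large integer $K$ in place of the precision. Set

$$\Gamma(K)=e^{tK}\ \text{ (fixed-step)},\qquad \Gamma(K)=e^{\sqrt{8tK}}\ \text{ (minimum-step)}.$$

Writing $\simeq$ for equality up to factors polynomial in $K$, we have

$$\epsilon\simeq\Gamma(K)e^{-\pi K}\quad\Longrightarrow\quad K\in\Theta(\log(1/\epsilon)),\qquad\Lambda(\epsilon)\simeq\Gamma(K),\qquad \Lambda(\epsilon)^2/\epsilon^2\simeq e^{2\pi K}.\tag{2}$$

This is direct substitution in the fixed-step model. In the minimum-step model it follows from $\ln(1/\epsilon)=\pi K+\mathcal O(\sqrt K)$.

## 3 Finding a Missing Term from Forward Time Evolution

The main result of this section is Theorem 6. We first approximate $H$ by a linear combination of forward evolutions with small total weight, and then sample from that combination in the Bell basis.

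### 3.1 Approximating the Hamiltonian

For $0<\varphi<\pi$ and $|z|<1$, define

$$A_\varphi(z)=\sum_{j\ge1}\frac{2\sin(j\varphi)}{j}z^j.\tag{3}$$

Comparing Fourier coefficients shows that $\operatorname{Re}A_\varphi$ is the Poisson integral of the function equal to $\pi-\varphi$ on the arc $|\arg z|<\varphi$ and to $-\varphi$ on the rest of the circle. Exponentials of such functions are the quenching functions of Carleman, Goluzin and Krylov [13].

**Lemma 5 (Forward Approximation).** Let $0<\epsilon\le1/2$. There are coefficients $f_\tau\in\mathbb C$, indexed by polylogarithmically many $\tau\in\mathcal T\cup\{0\}$ of polylogarithmic size, such that $\widetilde H=\sum_\tau f_\tau e^{-iHt\tau}$ satisfies

$$\|\widetilde H-H\|\le\epsilon\ \text{ whenever }\|H\|\le1,\qquad\Delta:=\sum_\tau|f_\tau|\in\widetilde{\mathcal O}(\Lambda(\epsilon)).$$

*Proof.* Take $K$ large enough that $\theta=t+1/K<\pi$. Let $R=1$ in the fixed-step model and $R=K$ in the minimum-step model. Put $\varphi=\theta/R$ and $A=A_\varphi$. Let $B$ be the Taylor polynomial of $e^{KA}$ of degree $R-1$, so that

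$$h(z):=B(z)e^{-KA(z)}=1+\sum_{j\ge R}h_jz^j.$$

We first bound $h$ on the whole disc. If $R=1$, then $B=1$. If $R=K$, we use that the coefficients of $e^{KA}$ are dominated in modulus by those of $\exp(2K\varphi z/(1-z))$. Evaluating that series at $z=e^{-Y/R}$, with $Y=\sqrt{2K\theta}$, gives

$$\sup_{|z|\le1}|B|\le e^Y\exp\Big(\frac{2K\varphi}{e^{Y/R}-1}\Big)\le e^{Y+2K\theta/Y}=e^{\sqrt{8K\theta}}.$$

In both cases $|h|\le L:=e^{K\varphi}\sup|B|\in\mathcal O(\Gamma(K))$, and therefore $|h_j|\le L$.

Next we bound $h$ near the arc. Let $r=1-K^{-5}$ and $|x|\le t$. The point $re^{ix/R}$ is at distance at least $1/(2K^2)$ from the part of the circle where $|\arg z|\ge\varphi$. Its Poisson kernel is thus at most $2K^{-5}\cdot4K^4=8/K$ there. It follows that $\operatorname{Re}A(re^{ix/R})\ge\pi-\varphi-8\pi/K$, so

$$|h(re^{ix/R})|\le e^{8\pi}Le^{-\pi K}.$$

Now define

$$f(x)=-\sum_{j=R}^{K^7}h_jr^j\,\frac{e^{ijx/R}-1}{ij/R}.$$

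Then $f(0)=0$, and $1-f'(x)$ differs from $h(re^{ix/R})$ by a tail of size at most $LK^5e^{-K^2}$. Integrating gives $|f(x)-x|\in\mathcal O(\Gamma(K)e^{-\pi K})$ on $[-t,t]$. The nonzero frequencies $j/R$ lie in $\mathcal T$, and the coefficients have total modulus $\mathcal O(LK\log K)$.

Take $\widetilde H=-f(-tH)/t$, with the least sufficiently large $K$ for which the error bound is at most $\epsilon$. Equation (2) gives the claim. ∎

### 3.2 Query Complexity Upper Bound

The linear combination of unitaries (LCU) circuit [8] applies $\widetilde H/\Delta$, with success signalled by a flag. It uses each controlled evolution in the sum once, so its cost is polylogarithmic.

> **Algorithm 1:** $\mathtt{FindMissingTerm}(\mathcal S,\chi)$
>
> 1. Obtain $f_\tau$ and $\Delta$ from Lemma 5 with $\epsilon=\chi/8$.
> 2. Apply the LCU circuit to half of $|\Phi\rangle$. Measure the flag and the Bell basis.
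> 3. If the flag signals success and the outcome $P$ is outside $\mathcal S$, return $P$. Otherwise repeat step 2, for at most $\lceil4\Delta^2/\chi^2\rceil$ rounds.

**Theorem 6 (Upper Bound).** Algorithm 1 solves the Missing Term Problem with probability at least $2/3$, at cost $\widetilde{\mathcal O}(\Lambda(\chi)^2/\chi^2)$.

*Proof.* Write $\widetilde H=\sum_P\tilde c_PP$. A round yields success and $P$ with probability $|\tilde c_P|^2/\Delta^2$. Also $\|\tilde{\mathbf c}-\mathbf c\|_2\le\|\widetilde H-H\|\le\chi/8$.

The correct answers therefore carry weight $\sum|\tilde c_P|^2\ge(7\chi/8)^2$. The incorrect strings outside $\mathcal S$ carry weight at most $(\chi/8)^2$. The algorithm returns a string with probability at least $1-e^{-3}$, and that string is correct with conditional probability at least $49/50$. ∎

For comparison, we record what standard methods give when the inverse is available.

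**Proposition 7 (With Time Reversal).** With controlled $U$ and $U^\dagger$, Lemma 5 holds with $\Delta\in\widetilde{\mathcal O}(1)$, and $\widetilde{\mathcal O}(1/\chi)$ queries solve the Missing Term Problem.

*Proof.* The trigonometric polynomial $h(x)=|1-e^{ix}|^{2K}/\binom{2K}{K}$ has constant term $1$ and coefficients of modulus at most $1$. It is at most $(2K+1)\sin^{2K}(t/2)$ on $[-t,t]$. Use $f(x)=\int_0^x(1-h)$ with $K\in\mathcal O(\log(1/\epsilon))$, and replace the repetition in Algorithm 1 by amplitude amplification [9]. ∎

## 4 A Lower Bound for All Forward Algorithms

The main result of this section is Theorem 13. We begin with an outline.

Each candidate term $P_b$ receives a hidden label $s_b\in\{\pm1,\pm i\}$. Its coefficient in $H$ is proportional to $s_b+\bar s_b$, so the algorithm must find a real label. We arrange that the amplitude with which a cheap forward algorithm outputs $P_b$ is nearly an affine function of $s_b$ alone, with almost no dependence on $\bar s_b$. The squared norm of such a function has the same average over $\pm1$ as over $\pm i$. The algorithm therefore cannot favour the real labels.

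Below, $o(1)$ refers to $K\to\infty$. We use Markov's polynomial inequality [16]: a polynomial $F$ of degree at most $q$ on an interval of length $a$ obeys $\sup\|F'\|\le(2q^2/a)\sup\|F\|$. The vector-valued case follows by applying the real case to $\operatorname{Re}\langle v,F\rangle$ for unit vectors $v$.

### 4.1 Constructing the Hard Hamiltonians

The basic ingredient is a complex perturbation of an eigenvalue distribution. It moves the mean much more than it moves the average of any allowed forward phase.

**Lemma 8 (Hidden Perturbation).** Let $K$ be large and $\theta=t-2/K$. There are complex measures $\lambda$ on $[-\theta,\theta]$ and $\sigma$ on $\mathbb R$, with total variations $\|\lambda\|\le1/2$ and $\|\sigma\|\le e^{-\pi K}$, such that

$$\int e^{i\tau x}\,d\lambda=\int e^{i\tau x}\,d\sigma\qquad\text{for all }\tau\in\mathcal T\cup\{0\}.\tag{4}$$

Both have total mass zero. Moreover $\gamma:=\int x\,d\lambda$ is real and positive, with $\gamma\in\Omega(\Gamma(K)e^{-\pi K}/K^2)$.

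The proof is in Appendix A.1.

Let $\mu$ be the sum of $|\lambda|$, its mirror image, and an atom of mass $1-2\|\lambda\|$ at zero. This is a probability measure on $[-\theta,\theta]$ with mean zero, and $\lambda=\phi\mu$ for a function with $|\phi|\le1$. For complex $|\zeta|\le1/2$, set

$$\mu_\zeta=\big(1+\operatorname{Re}(\bar\zeta\phi)\big)\mu.$$

This is a probability measure with mean $\gamma\operatorname{Re}\zeta$.

We also need a small random energy offset $u$. Let $q=K^4$, and give $u$ a density on $\mathbb R$ proportional to $\operatorname{sinc}^{2q}(u/2)$, where $\operatorname{sinc}v=\sin(v)/v$. It has three properties.

- **(O1)** $\mathbb E\,e^{i\tau u}=0$ for $\tau>q$. This holds because the Fourier transform of $\operatorname{sinc}(u/2)$ is supported on $[-1/2,1/2]$.
- **(O2)** The density is at most $2\pi\sqrt q\,\mathcal F(u)\operatorname{sinc}^{2q-2}(u/2)$, where $\mathcal F(u)=\operatorname{sinc}^2(u/2)/2\pi$ is the Fejér density. Indeed, the interval $|u|\le q^{-1/2}$ alone contributes at least $q^{-1/2}$ to the normalizing integral.
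- **(O3)** $\Pr[|u|>1/K]\le e^{-\Omega(K^2)}$. This follows from (O2), since $|\operatorname{sinc}(u/2)|\le e^{-1/(24K^2)}$ in that range.

Fix a constant $p\in(0,1/5]$, and set

$$m=2^{50K},\qquad d=m^6.$$

The system is $\mathbb C^d\otimes\mathbb C^2\otimes\mathbb C^m$, which has $\mathcal O(K)$ qubits. The indices $b$ and $j$ run over $\{0,1\}^{\log_2 d}$. The candidates are $P_b=Z^b\otimes Z\otimes I$, and $\mathcal S$ consists of all other strings in $\{I,Z\}^{\otimes n}$. We draw a Hamiltonian in three steps.

1. **Labels.** Choose independent labels $s_b$, equal to each of $\pm1$ with probability $p/2$ and to each of $\pm i$ with probability $(1-p)/2$. Put
$$\zeta_j=\frac1{K\sqrt d}\sum_b(-1)^{j\cdot b}s_b.$$
Let $G_r$ be the event $\max_j|\zeta_j|\le r$. The remaining steps are defined on $G_{1/2}$.

2. **Blocks.** For each $j$, independently draw an offset $u_j$ and values $x_{j1},\dots,x_{jm}\sim\mu_{\zeta_j}$. We call these data *block $j$*. Define $H_0$ by
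$$-tH_0=\sum_j|j\rangle\langle j|\otimes\Big(u_jI+|0\rangle\langle0|\otimes\operatorname{diag}(x_{j1},\dots,x_{jm})\Big).$$

3. **Correction.** In each block, add a common constant to $x_{j1},\dots,x_{jm}$ so that their average is exactly $\gamma\operatorname{Re}\zeta_j$. The same formula then defines $H$.

**Lemma 9 (The Promise Holds).** With probability $1-o(1)$, all of the following hold:

- $G_{1/5}$ occurs, $\|H\|\le1$, and $t\|H-H_0\|\le K/\sqrt m$.
- The terms of $H$ outside $\mathcal S$ are exactly the $P_b$ with $s_b$ real.
- Their coefficients have 2-norm at least $\chi_K:=c\,\Gamma(K)e^{-\pi K}/K^3$, for a constant $c>0$.

*Proof.* By Hoeffding's inequality and (O3), each of the following events has probability $e^{-\Omega(K^2)}$ for a given $j$: $|\zeta_j|>1/5$; $|u_j|>1/K$; the correction exceeds $K/\sqrt m$ in modulus. Since $d=e^{\mathcal O(K)}$, a union bound excludes all of them. In that case $t\|H\|\le\theta+1/K+K/\sqrt m\le t$.

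The matrix $H$ is diagonal, so only the $P_b$ can be missing. The offsets cancel in the trace against $P_b$, which leaves

$$c_{P_b}=-\frac{1}{2td}\sum_j(-1)^{j\cdot b}\,\gamma\operatorname{Re}\zeta_j=-\frac{\gamma\operatorname{Re}s_b}{2tK\sqrt d}.\tag{5}$$

Finally, at least $pd/2$ labels are real with probability $1-o(1)$. ∎

### 4.2 Bounding the Response of a Forward Algorithm

Consider an algorithm of cost at most $Q$. After its measurements are deferred, it makes $Q$ queries of the form $\sum_\tau|\tau\rangle\langle\tau|\otimes e^{-iHt\tau}$, separated by fixed unitaries. Here $\tau$ runs over a finite subset of $(\mathcal T\cup\{0\})\cap[0,Q]$.

Let $\psi$ be its final state when it is run on $H_0$. We regard $\psi$ as a function of the blocks. It is a unit vector for all real values of the data, including values that violate the promise.

Each query is diagonal, with entries $e^{i\tau u_j}$ or $e^{i\tau(u_j+x_{jl})}$. Expanding over computational paths shows that $\psi$ is a finite sum of bounded functions, each depending on at most $Q$ blocks. As a function of block $j$ alone, it has the form

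$$\psi=\psi^{(j)}+\sum v\,e^{i\tau u_j}\prod_{l=1}^me^{i\tau_lx_{jl}},\qquad \tau\ge1,\quad\tau_l\in\mathcal T\cup\{0\},\quad\sum_l\tau_l\le\tau.\tag{6}$$

The sum is finite, and the vectors $v$ and $\psi^{(j)}$ depend only on the other blocks. The vector $\psi^{(j)}$ collects the paths that never query block $j$ for a nonzero duration. We have used that $\mathcal T$ is closed under addition.

The next lemma is a form of the quantum union bound [10, 11]. We include its short proof.

**Lemma 10 (Removing One Block).** Let $\ell_j=1-\|\psi^{(j)}\|^2$. For all values of the data, $\sum_j\ell_j\le4Q$.

*Proof.* Let $E_j$ project onto block index $j$ and nonzero duration. Inserting $I-E_j$ before every query produces $\psi^{(j)}$. Let $\psi_r$ and $\psi_r^{(j)}$ be the states of the original and modified runs just before step $r$. Telescoping over the steps gives

$$\ell_j=\sum_r\|E_j\psi^{(j)}_r\|^2,\qquad 1-\langle\psi,\psi^{(j)}\rangle=\sum_r\langle E_j\psi_r,E_j\psi_r^{(j)}\rangle.$$

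Put $Q_j=\sum_r\|E_j\psi_r\|^2$. By Cauchy–Schwarz,

$$\ell_j/2\le1-\sqrt{1-\ell_j}\le|1-\langle\psi,\psi^{(j)}\rangle|\le\sqrt{Q_j\ell_j}.$$

Thus $\ell_j\le4Q_j$, and $\sum_jQ_j\le Q$. ∎

Since $\partial\mu_\zeta/\partial\bar\zeta=\lambda/2$, the response of the block-averaged state to $\bar\zeta_j$ is governed by

$$D_j\psi:=\sum_{l=1}^m\int\mathbb E_{u_j}[\psi]\ \lambda(dx_{jl})\prod_{l'\ne l}\mu_{\zeta_j}(dx_{jl'}).$$

The following estimate is where forward access is used. The bound is linear in $Q$ and independent of $m$.

**Lemma 11 (Response to the Conjugate).** For all values of the data,

$$\sum_j\|D_j\psi\|^2\le32\pi K^{18}e^{-2\pi K}Q.$$

*Proof.* Fix $j$ and the other blocks. The characteristic function of $\mathcal F$ is $\max(1-|\tau|,0)$. By (6), the average of $\psi-\psi^{(j)}$ over $u_j\sim\mathcal F$ is therefore zero. Since $\|\psi\|=1$, it follows that

$$\int\|\psi-\psi^{(j)}\|^2\,\mathcal F(u_j)\,du_j=\ell_j\qquad\text{for every }x=(x_{j1},\dots,x_{jm})\in\mathbb R^m.$$

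Let $\Psi(x)=\mathbb E_{u_j}[\psi]-\psi^{(j)}$, where the expectation uses the actual offset distribution. Property (O2) gives $\|\Psi(x)\|^2\le2\pi\sqrt q\,\ell_j$ on all of $\mathbb R^m$.

By (O1), only the terms of (6) with $\tau\le q$ survive in $\Psi$. Every nonzero $\tau_l$ is at least $1$, so each such term depends on at most $q$ coordinates of $x$. Hence, for each $y\in\mathbb R$,

$$F_y(r)=\int\Psi\,d\big((1-r)\mu_{\zeta_j}+r\delta_y\big)^{\otimes m}$$

is a polynomial in $r$ of degree at most $q$, where $\delta_y$ is the point mass at $y$. For $r\in[0,1]$ it is an average of values of $\Psi$. Markov's inequality gives $\|F_y'(0)\|\le2q^2(2\pi\sqrt q\,\ell_j)^{1/2}$.

In the definition of $D_j\psi$ we may replace $\mathbb E_{u_j}[\psi]$ by $\Psi$, because $\lambda$ has mass zero. By (4) and (6), we may then replace $\lambda$ by $\sigma$. As $\sigma$ also has mass zero,

$$D_j\psi=\int F_y'(0)\,\sigma(dy).$$

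Therefore $\|D_j\psi\|^2\le8\pi q^{9/2}e^{-2\pi K}\ell_j$. Summing with Lemma 10 and using $q=K^4$ completes the proof. ∎

### 4.3 Query Complexity Lower Bound

Changing one label changes the distribution of every block slightly. The last lemma converts that change into a change of the state vector. Its error in probabilities is multiplicative, which will let us sum over all $d$ candidates.

**Lemma 12 (Changing the Distribution).** Let $\nu=\bigotimes_j\nu_j$ and $\nu'=\bigotimes_j(1+\epsilon_j)\nu_j$ be products of probability measures on the blocks, where $|\epsilon_j|\le\eta$ and $8Q^2\eta\le1$. Write $\mathbb E_j$ for the average over block $j$ under $\nu_j$. There is a vector-valued function $\psi'$ of the blocks such that, pointwise,

$$\Big\|\sum_j\mathbb E_j[\epsilon_j\psi]\Big\|\le8Q^2\eta,\qquad\Big\|\psi'-\psi-\sum_j\mathbb E_j[\epsilon_j\psi]\Big\|\le64Q^4\eta^2,\tag{7}$$

and such that every fixed projector $\Pi$ satisfies

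$$(1-\eta)^Q\,\mathbb E_\nu\|\Pi\psi'\|^2\le\mathbb E_{\nu'}\|\Pi\psi\|^2\le(1+\eta)^Q\,\mathbb E_\nu\|\Pi\psi'\|^2.\tag{8}$$

The proof is in Appendix A.2. We can now prove the lower bound, in a form that allows any constant success probability.

**Theorem 13 (Lower Bound).** Fix $t\in(0,\pi)$, $p_0\in(0,1]$ and one of the two models. There is a constant $C$ such that, for all sufficiently small $\chi$ and all $n\ge C\log(1/\chi)$, some set $\mathcal S$ has the following property. Every algorithm that solves the Missing Term Problem for $\mathcal S$ with probability at least $p_0$, on all diagonal Hamiltonians obeying the promise, has cost $\widetilde\Omega(\Lambda(\chi)^2/\chi^2)$.

*Proof.* Set $p=p_0/5$, and take the largest $K$ with $\chi_K\ge\chi$. Use the construction of Section 4.1, with any extra qubits left idle. By (2), it suffices to rule out algorithms of cost at most

$$Q=\lfloor e^{2\pi K}K^{-18}\rfloor.$$

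Note that $Q\le m^{1/5}$. Put $\eta=m/\sqrt d=m^{-2}$.

Suppose such an algorithm exists. On the event of Lemma 9, replacing $H$ by $H_0$ moves its final state by at most $Q^2K/\sqrt m=o(1)$. Let $\Pi_b$ be the projector for the output $P_b$. Let $a_b(s)=\mathbb E\|\Pi_b\psi\|^2$ be the probability of that output on $H_0$, given the labels $s$. Correctness implies

$$\sum_b\mathbb E_s\big[\mathbf 1_{G_{1/5}}\mathbf 1_{s_b\in\mathbb R}\,a_b(s)\big]\ge p_0-o(1).\tag{9}$$

*Changing one label.* Fix $s\in G_{1/4}$, and let $\nu$ be the corresponding distribution of the blocks. Let $s^{b\to v}$ denote $s$ with $s_b$ replaced by $v\in\{\pm1,\pm i\}$. This replacement shifts $\zeta_j$ by

$$\xi_j=\frac{(-1)^{j\cdot b}(v-s_b)}{K\sqrt d}.$$

It multiplies the density of block $j$ by

$$1+\epsilon_j=\prod_{l=1}^m\big(1+\operatorname{Re}(\bar\xi_jy_{jl})\big),\qquad y_{jl}=\frac{\phi(x_{jl})}{1+\operatorname{Re}(\bar\zeta_j\phi(x_{jl}))}.$$

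For large $K$ we have $|\xi_jy_{jl}|\le1/(2\sqrt d)$. Hence $|\epsilon_j|\le\eta$ and

$$\epsilon_j=\operatorname{Re}(\bar\xi_jL_j)+r_j,\qquad L_j=\sum_ly_{jl},\qquad|r_j|\le\eta^2.$$

Multiplying $\mu_{\zeta_j}(dx_{jl})$ by $y_{jl}$ gives $\lambda(dx_{jl})$. Thus $\mathbb E_jL_j=0$, $\mathbb E_jr_j=0$, and $\mathbb E_j[L_j\psi]=D_j\psi$.

Apply Lemma 12 to the $\epsilon_j$, and apply the first bound in (7) to the $r_j$. Up to a pointwise error of at most $72Q^4\eta^2$, we obtain

$$\psi'\approx\psi+(v-s_b)V_b+\overline{(v-s_b)}\,W_b,\tag{10}$$

where

$$V_b=\frac1{2K\sqrt d}\sum_j(-1)^{j\cdot b}\,\mathbb E_j[\bar L_j\psi],\qquad W_b=\frac1{2K\sqrt d}\sum_j(-1)^{j\cdot b}D_j\psi.$$

Neither $V_b$ nor $W_b$ depends on $v$.

*Removing the conjugate term.* Let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm. Parseval's identity and Lemma 11 give

$$\sum_b\|W_b\|_\nu^2=\frac1{4K^2}\sum_j\|D_j\psi\|_\nu^2\le\frac{8\pi}{K^2}.$$

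Define

$$N_b(v)=\|\Pi_b(\psi-s_bV_b+vV_b)\|_\nu,\qquad e_b=2\|W_b\|_\nu+72Q^4\eta^2.$$

Since $dQ^8\eta^4=Q^8/m^2=o(1)$, we have $\sum_be_b^2=o(1)$. By (8) and (10), $\sqrt{a_b(s^{b\to v})}$ equals $1+o(1)$ times a number within $e_b$ of $N_b(v)$. These estimates are uniform in $s$, $b$ and $v$.

*Comparing real and imaginary labels.* The parallelogram law gives

$$N_b(1)^2+N_b(-1)^2=N_b(i)^2+N_b(-i)^2.$$

Define $\mathcal R(s),\mathcal I(s)\ge0$ by

$$\mathcal R(s)^2=\frac12\sum_b\sum_{v=\pm1}a_b(s^{b\to v}),\qquad\mathcal I(s)^2=\frac12\sum_b\sum_{v=\pm i}a_b(s^{b\to v}).$$

The triangle inequality for vectors indexed by $(b,v)$ now yields $\mathcal R\le(1+o(1))\mathcal I+o(1)$. In particular,

$$\mathcal R(s)^2\le2\,\mathcal I(s)^2+o(1)\qquad\text{uniformly on }G_{1/4}.\tag{11}$$

*Averaging over the labels.* The labels are independent, and changing one of them moves each $\zeta_j$ by less than $1/20$. The left side of (9) therefore equals

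$$\frac p2\sum_b\sum_{v=\pm1}\mathbb E_s\big[(\mathbf 1_{G_{1/5}}a_b)(s^{b\to v})\big]\le p\,\mathbb E_s\big[\mathbf 1_{G_{1/4}}\mathcal R^2\big].$$

In the same way,

$$(1-p)\,\mathbb E_s\big[\mathbf 1_{G_{1/4}}\mathcal I^2\big]\le\sum_b\mathbb E_s\big[\mathbf 1_{G_{1/2}}\mathbf 1_{s_b\notin\mathbb R}\,a_b(s)\big]\le1.$$

By (11), the left side of (9) is at most $2p/(1-p)+o(1)\le p_0/2+o(1)$. This contradicts (9) for large $K$. ∎

## 5 Applications

### 5.1 Generating Pseudo-Choi States

A cheap source of pseudo-Choi states would solve the Missing Term Problem cheaply. This observation gives the lower bound in Theorem 4, while Lemma 5 gives the upper bound.

*Proof of Theorem 4.* For the upper bound, use Lemma 5 with $\epsilon^2=\delta/(2N)$. Apply the LCU circuit for $\widetilde H\otimes I_C+I\otimes X_C$ to $|\Phi\rangle|0\rangle_C$. It succeeds with probability at least $(\Delta+1)^{-2}$.

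On success, the state is proportional to a vector within $\epsilon$ of $\alpha|\psi_H\rangle$. Since $\alpha\ge1$, its fidelity with $|\psi_H\rangle$ is at least $1-\epsilon^2$. By a Chernoff bound, $\mathcal O((\Delta+1)^2(N+\log(1/\delta)))$ attempts give $N$ successes except with probability $\delta/2$. The total infidelity is at most $\delta/2+N\epsilon^2=\delta$.

For the lower bound, suppose that a preparation has cost $Q$. Run it $r=\lfloor1/\delta\rfloor$ times. The output has fidelity at least $(1-\delta)^r\ge1/4$ with $rN$ exact copies.

Set $\chi^2=8/(rN)$. By (1), Bell measurements on exact copies fail to find a missing term with probability at most $e^{-4}<1/16$. Let $a$ be their success probability on the prepared state. Fidelity cannot decrease under measurement, so $1/2\le\sqrt a+1/4$, and hence $a\ge1/16$.

Theorem 13 now gives $rQ\in\widetilde\Omega(rN\Lambda(\chi)^2)$. The claim follows because $\chi\in\Theta(\sqrt{\delta/N})$, and a constant factor in the argument of $\Lambda$ changes it by at most a constant factor. ∎

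Even one copy shows a large gap. In the fixed-step model it takes $\widetilde\Theta(\delta^{-t/(\pi-t)})$ queries, whereas polylogarithmically many suffice with $U^\dagger$.

### 5.2 Finding a Violation of $k$-Locality

The set $\mathcal S$ in Section 4 was chosen for convenience. A change of basis turns it into a locality constraint, provided that $k$ is allowed to grow slowly.

**Corollary 14.** There is a constant $C$ such that, for sufficiently small $\chi$, $k\ge C\log^2(1/\chi)$ and $n\ge2k$, the bound of Theorem 13 holds when $\mathcal S$ is the set of all Pauli strings of weight at most $k$.

*Proof.* Label the diagonal strings of Section 4.1 as $Z^b\otimes Z^e\otimes Z^w$, and let $k_0=(1+\log_2d)(1+\log_2m)-1$. Choose $C$ so that $k\ge k_0$. Map $(b,e,w)$ to the bit string consisting of

- one copy of $b$;
- $1+\log_2d$ copies of $(e,\,w+e\mathbf 1)$;
- $k-k_0$ copies of $e$.

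This map is linear over $\mathbb F_2$ and injective, and its output has length at most $2k$. It is therefore implemented on $Z$-strings by conjugation with a known CNOT circuit on $n$ qubits.

If $(e,w)=(1,0)$, the image has weight at least $k+1$. Otherwise $(e,w+e\mathbf 1)$ contains a zero, and the weight is at most $\log_2d+(k+1)-(1+\log_2d)=k$. The terms of weight above $k$ in the conjugated Hamiltonian are thus exactly the images of the original missing terms. Conjugation costs no queries. ∎

### 5.3 Prior Work

We first compare algorithms. Zhao [2] obtained the first forward-only pseudo-Choi states by applying LCU to the Taylor series of $\log U$. At $t=1/2$ that expansion has weight $\mathcal O(1/\epsilon)$, while Lemma 5 has weight $\widetilde{\mathcal O}(\epsilon^{-1/(2\pi-1)})$. The combination of LCU and Bell sampling in Algorithm 1 is his, and only the expansion is different.

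Kale and Kallaugher [3, Lemma 23] obtain weight $\mathcal O(\log^2(1/\epsilon))$ by differentiating $e^{-iHs}$ at Chebyshev nodes in $[0,1]$. Substituting this for Lemma 5 gives the second row of our table. Their smallest positive node tends to zero with $\epsilon$, and Theorem 4 shows that shrinking steps are necessary for a dimension-independent polylogarithmic overhead. Both works also use short steps to remove the need for controlled evolution. Our upper bounds retain that need, as does [1].

Shin, Lee and Oh [7] study learning under a minimum evolution time, and reach the Heisenberg limit for sparse Hamiltonians at a cost that depends on the number of terms. This is consistent with our bounds, whose hard instances have a number of terms growing polynomially in $1/\chi$.

Turning to lower bounds, Tang and Wright [4] proved that amplitude amplification and estimation lose their quadratic speedup without inverses. Allen, Caro, Chen, Gur and Lowe [5], and independently Escudero Gutiérrez, Lee and Zur [6], proved $\Omega(\chi^{-2})$ bounds in large dimension for Hamiltonian certification and locality testing. Their bounds allow arbitrarily short steps and are attained in that setting. Theorem 13 identifies a further cost, beyond the loss of amplitude amplification. Exponential advantages from inverses are known for other oracle problems, such as inverting a permutation [15].

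Several of our tools have precedents. Random diagonal oracles appear in [4, 5, 6], and [5] uses random block energies together with the Efron–Stein inequality. Lemma 12 plays a role similar to the biased Fourier transform of [4]. Hiding the answers among Fourier coefficients follows Aaronson's Fourier Fishing problem [12]. To our knowledge, the use of real and imaginary labels and the response bound of Lemma 11 are new.

## 6 Robustness

Definition 1 distinguishes zero from nonzero coefficients, which is an idealization. Neither bound depends on it.

**Corollary 15.** Suppose that the strings outside $\mathcal S$ are divided, in an unknown way, into relevant strings with $\sum c_P^2\ge\chi^2$ and irrelevant strings with $\sum c_P^2\le\chi^2/64$. Then both bounds of Theorem 3 hold for the task of finding a relevant string. They also hold for expected cost.

*Proof.* In Algorithm 1, the relevant strings carry weight at least $(7\chi/8)^2$, and the irrelevant ones at most $(\chi/4)^2$. The success probability is therefore at least $(1-e^{-3})\cdot49/53>2/3$.

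For the lower bound, declare exactly the nonzero terms relevant. An algorithm of expected cost $Q$ can be stopped before it exceeds cost $3Q$, and it still succeeds with probability at least $1/3$. Theorem 13 then applies. ∎

The hard instances do not rely on exponentially small coefficients either. By (5), their missing terms all have the same magnitude, which is polynomial in $\chi$.

## 7 Conclusion and Outlook

We have determined, up to logarithmic factors, the worst-case cost of generating pseudo-Choi states from forward evolution with a fixed or minimum time step. Polynomial cost is achievable, which answers the question of [1] in its own query model. The near-linear cost available with $U^\dagger$ is not achievable in general. The same overhead appears in a learning problem with a classical answer, and places its complexity strictly above the standard quantum limit.

Three questions remain open. First, our argument concerns finding a missing term, and does not determine the cost of merely detecting that one exists. Second, Corollary 14 needs locality of order $\log^2(1/\chi)$, and we do not know whether an overhead persists at constant locality. Third, the lower bounds apply to uncontrolled evolution as well, but we have no matching algorithm in that setting.

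## Appendix A: Proofs and Technical Results

### A.1 Proof of Lemma 8

Let $\mathcal X$ be $[-\pi,\pi]$ with its endpoints identified in the fixed-step model, and $\mathbb R$ in the minimum-step model. We construct an absolutely continuous function $g$ on $\mathcal X$, with $g(\pm\theta)=0$, such that:

- **(a)** $\int_{\mathcal X}g(x)e^{i\tau x}dx=0$ for all $\tau\in\mathcal T$;
- **(b)** $\int_{\mathcal X}g\,dx$ is positive and in $\Omega(\Gamma(K)/K)$;
- **(c)** $\int_{|x|>\theta}(|g|+|g'|)\,dx\in\mathcal O(K)$ and $\int_{|x|<\theta}|g'|\,dx\in\mathcal O(Ke^{\pi K})$.

Given such a function, let $\kappa=c\,e^{-\pi K}/K$ for a small constant $c>0$, and set

$$\lambda=-\kappa\,g'\,\mathbf 1_{|x|<\theta}\,dx,\qquad\sigma=\kappa\,g'\,\mathbf 1_{|x|>\theta}\,dx.$$

Property (c) gives the bounds on total variation. Integration by parts and (a) give (4). Since $g(\pm\theta)=0$, the measure $\lambda$ has mass zero, and by (4) so does $\sigma$. Furthermore,

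$$\int x\,d\lambda=\kappa\int_{-\theta}^\theta g\,dx=\kappa\Big(\int_{\mathcal X}g\,dx+\mathcal O(K)\Big).$$

As $\Gamma(K)$ grows faster than every polynomial, this has modulus $\Omega(\Gamma(K)e^{-\pi K}/K^2)$. Multiplying both measures by a common phase makes it positive. It remains to construct $g$.

**The fixed-step model.** With $A_\theta$ from (3), put

$$w(z)=1-2z\cos\theta+z^2,\qquad g(x)=w(z)\,e^{K(\theta+A_\theta(z))}\Big|_{z=e^{ix}}.$$

Here $A_\theta'=2\sin\theta/w$. The exponential is bounded in the disc, and it extends continuously to the circle except at the zeros $e^{\pm i\theta}$ of $w$. The product is therefore analytic in the disc and continuous on its closure.

Cauchy's formula gives (a). It also gives $\int g\,dx=2\pi e^{K\theta}=2\pi e^{-2}\Gamma(K)$, which proves (b).

The exponential has modulus $e^{\pi K}$ for $|x|<\theta$ and modulus $1$ for $|x|>\theta$. Both $|g|$ and $|g'|$ are at most $2K+4$ times this modulus, which proves (c).

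**The minimum-step model.** For $\operatorname{Im}x>0$, put

$$A(x)=\int_0^\infty a(s)e^{isx}ds=i\log\frac{x+\theta}{x-\theta},\qquad a(s)=\frac{2\sin(\theta s)}s.$$

Then $0<\operatorname{Re}A<\pi$. On the real line, $\operatorname{Re}A$ equals $\pi$ for $|x|<\theta$ and $0$ for $|x|>\theta$. Also $A'(x)=2i\theta/(\theta^2-x^2)$. Define

$$w(x)=\frac{\theta^2-x^2}{(1-ix)^4},\qquad g(x)=e^{-ix}w(x)e^{KA(x)}.$$

The function $we^{KA}$ is analytic in the upper half-plane, continuous on its closure, and $\mathcal O(|x|^{-2})$ at infinity. Closing the contour upwards gives (a) for every real $\tau\ge1$. On the real line, $|g|+|g'|\in\mathcal O\big(Ke^{K\operatorname{Re}A}/(1+x^2)\big)$, which gives (c).

For (b), expanding $w$ in powers of $(1-ix)^{-1}$ shows that $w(x)=\int_0^\infty\omega(s)e^{isx}ds$, where

$$\omega(s)=e^{-s}\Big(s-s^2+\frac{(1+\theta^2)s^3}6\Big).$$

For $\operatorname{Im}x>0$, the function $we^{KA}$ is thus the transform of the continuous function

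$$\varrho=\sum_{j\ge0}\frac{K^j}{j!}\,\omega*a^{*j},$$

where $*$ is convolution on $[0,\infty)$. Shifting the contour to $\operatorname{Im}x=1$ and applying Fourier inversion gives $\int_{\mathbb R}g\,dx=2\pi\varrho(1)$.

Only values on $[0,1]$ enter $\varrho(1)$. Because $\theta\le t<\pi$, there is a constant $c_1\ge1$, depending only on $t$, such that on this interval

$$a(s)\ge2\theta e^{-c_1s},\qquad\omega(s)\ge se^{-c_1s}/6.$$

Consequently

$$\varrho(1)\ge\frac{e^{-c_1}}6\sum_{j\ge0}\frac{(2K\theta)^j}{j!\,(j+1)!}.$$

By Stirling's formula, the term $j=\lfloor\sqrt{2K\theta}\rfloor$ is in $\Omega(e^{\sqrt{8K\theta}}/K)$. Since $K\theta=Kt-2$, this proves (b). ∎

### A.2 Proof of Lemma 12

Let $\nu_j'=(1+\epsilon_j)\nu_j$, and let $\mathbb E_j'$ be the average over block $j$ under $\nu_j'$. Averages over different blocks commute. Define

$$\psi'=\prod_j(1-\mathbb E_j+\mathbb E_j')\,\psi.$$

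*Proof of (8).* Write the orthogonal Efron–Stein decomposition of $\Pi\psi$ under $\nu'$ as

$$\Pi\psi=\sum_J\psi_J,\qquad\psi_J=\prod_{j\in J}(1-\mathbb E_j')\prod_{j\notin J}\mathbb E'_j\ \Pi\psi.$$

Only sets with $|J|\le Q$ occur, because $\psi$ is a sum of functions of at most $Q$ blocks. The function $\psi_J$ is constant in the blocks outside $J$, and it is annihilated by $\mathbb E_j'$ for $j\in J$. Therefore

$$\Pi\psi'=\sum_J\ \prod_{j\in J}(1-\mathbb E_j)\,\psi_J,$$

and these summands are orthogonal under $\nu$.

A variance is the minimum of $\mathbb E|f-c|^2$ over constants $c$, so

$$(1-\eta)\operatorname{Var}_{\nu_j}f\le\operatorname{Var}_{\nu_j'}f\le(1+\eta)\operatorname{Var}_{\nu_j}f.$$

Thus, for a mean-zero $f\in L^2(\nu_j')$, the squared norm of $f$ lies between $1-\eta$ and $1+\eta$ times the squared norm of $(1-\mathbb E_j)f$ in $L^2(\nu_j)$. Such bounds multiply under tensor products. Applying them to each $\psi_J$ and summing over $J$ proves (8).

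*Proof of (7).* Let $\mathbb E_j^+$ be the average under the probability measure $(1+\epsilon_j/\eta)\nu_j$. At fixed values of the data, consider

$$F(y,y')=\prod_j\big(1+y(\mathbb E_j^+-1)+y'(\mathbb E_j-1)\big)\psi.$$

This is a polynomial of total degree at most $Q$. On $[0,1/2]^2$ it is an average of unit vectors, so its norm is at most $1$ there.

By Markov's inequality, each partial derivative multiplies the supremum on that square by at most $4Q^2$. The $r$th derivative of $y\mapsto F(y,-y)$ at zero therefore has norm at most $(8Q^2)^r$.

Since $\eta(\mathbb E_j^+-\mathbb E_j)=\mathbb E'_j-\mathbb E_j$, we have $F(\eta,-\eta)=\psi'$. Its Taylor expansion has constant term $\psi$ and linear term $\sum_j\mathbb E_j[\epsilon_j\psi]$. The linear term has norm at most $8Q^2\eta$. The remaining terms have total norm at most

$$e^{8Q^2\eta}-1-8Q^2\eta\le64Q^4\eta^2,$$

which proves (7). ∎
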